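# A Sharp Bound on the Number of Reductions in Deterministic Exact Algorithms for the Separable Convex Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

Newton-type methods for the separable convex quadratic knapsack problem access the data through *reductions*: sums or minima of $n$ terms, each depending on the data of one variable. Several of these methods are known to need on the order of $n$ iterations on some inputs. This paper shows that no deterministic choice of reductions avoids this. Even for projection onto the simplex, a deterministic method that finds the exact multiplier for all real data needs at least $(n-1)/2$ reductions in the worst case. The terms may be chosen adaptively and need only be continuously differentiable on a dense open set. The constant is sharp: in exact arithmetic, $n/2+O(\sqrt{n\log n})$ reductions solve every feasible problem with a positive definite Hessian. It also follows that a deterministic starting phase with $o(n)$ such reductions can leave $n-o(n)$ break points to a subsequent heap search. For a linear knapsack problem that amounts to selection, the worst case number of reductions is determined exactly when integer-valued sums are free.

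Additional Key Words and Phrases: continuous quadratic knapsack, simplex projection, variable fixing, lower bound, adversary, selection

## 1. INTRODUCTION

The subject of this paper is the *separable convex quadratic knapsack problem*

$$\min_{\mathbf x\in\mathbb R^n}\Big\{\tfrac12\mathbf x^{\mathsf T}\mathbf D\mathbf x-\mathbf y^{\mathsf T}\mathbf x:\ \ \boldsymbol\ell\le\mathbf x\le\mathbf u,\ \ \mathbf a^{\mathsf T}\mathbf x=b\Big\}.\tag{1}$$

Here $\mathbf D$ is diagonal with diagonal $\mathbf d\ge\mathbf 0$, the bounds $\boldsymbol\ell<\mathbf u$ may be infinite, and $\mathbf a>\mathbf 0$. A basic special case is projection onto the unit simplex:

$$\min_{\mathbf x\in\mathbb R^n}\Big\{\tfrac12\|\mathbf x-\mathbf y\|^2:\ \ \mathbf x\ge\mathbf 0,\ \ \mathbf 1^{\mathsf T}\mathbf x=1\Big\}.\tag{2}$$

Such projections are computed at every step of a gradient projection method; see, for example, [Dai and Fletcher 2006].

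When $\mathbf d>\mathbf 0$, solving (1) amounts to finding a root of a monotone piecewise linear function. Sorting its break points takes $O(n\log n)$ time [Helgason et al. 1980], and median search takes $O(n)$ time [Brucker 1984]. In practice, *Newton-type methods* are often faster. These include variable fixing [Bitran and Hax 1981; Michelot 1986; Kiwiel 2008], the secant method [Dai and Fletcher 2006], and the semi-smooth Newton method [Cominetti et al. 2014]. Each of their iterations forms a few sums over the variables.

Cominetti et al. [2014] gave an example on which Newton's method needs $n$ iterations. Davis, Hager, and Hungerford [2016] constructed a projection problem on which, in exact arithmetic, both variable fixing and Newton's method take $n$ iterations and $\Omega(n^2)$ time. Their algorithm NAPHEAP limits the number of Newton-type iterations, lengthens the Newton step to bracket the root, and finishes with a monotone break point search based on heaps. More recently, Liu, Xie, and Yang [2026] gave quadratic examples for weighted versions of the Gauss–Seidel method of Condat [2016]. Each of these examples is designed for particular update formulas. They leave open whether a better step, a better safeguard, or other statistics of the break points could guarantee a logarithmic number of Newton-type iterations.

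We show that this is impossible for deterministic methods. We allow any sum $\sum_i\varphi_i(y_i)$ or minimum $\min_i\varphi_i(y_i)$ in which each $\varphi_i$ is continuously differentiable on a dense open set. The functions may be discontinuous, may differ from one index to another, and may depend arbitrarily on earlier answers. Solving (2) exactly for all real $\mathbf y$ requires at least $(n-1)/2$ of these reductions. Reading the entries one at a time takes $n$ reductions, and we show that the remaining factor of two can be gained asymptotically, even for (1) with $\mathbf d>\mathbf 0$. In contrast, one reduction verifies a proposed multiplier, and random pivoting [Pardalos and Kovoor 1990; Duchi et al. 2008] finds it with $O(\log n)$ reductions on average.

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [1983]. It also uses Jacobian ranks, as in the lower bounds of Abelson [1980] and Luo and Tsitsiklis [1994] for smooth messages. A rank argument at a generic input gives nothing here, since near such an input a single sum determines the multiplier. Our adversary keeps many break points equal to the optimal multiplier, and still makes every reduction smooth in a neighborhood of that degenerate input.

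Other related results concern different models. Wagstaff et al. [2019] show that $n$ sums are needed to represent the maximum when the sums are symmetric and fixed in advance and all maps are continuous. Kuhn et al. [2008] study the number of rounds needed for selection in a network. Krieg et al. [2024] recover a vector to any prescribed accuracy from $O(\log n)$ adaptive continuous measurements, which need not be separable.

Section 2 defines the class of methods. Section 3 proves the lower bound and applies it to Newton-type and hybrid algorithms. Section 4 treats a problem with $\mathbf D=\mathbf 0$. Section 5 gives the algorithm that attains the constant $1/2$.

**Notation.** We write $t^+=\max(t,0)$. The $k$-th coordinate vector is $e_k$, and $\partial_k g$ is the partial derivative of $g$ in that direction. The number of elements of a set $\mathcal S$ is $|\mathcal S|$.

## 2. OVERVIEW OF REDUCTION METHODS

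Let $L$ be the dual function of (1) with respect to the linear constraint. The following facts are standard; see [Brucker 1984] or [Davis et al. 2016, Prop. 2.1].

PROPOSITION 2.1. *If $\mathbf d>\mathbf 0$ and (1) is feasible, then*

$$L'(\lambda)=\sum_{i=1}^n a_ix_i(\lambda)-b,\qquad x_i(\lambda)=\min\{u_i,\max\{\ell_i,(y_i-\lambda a_i)/d_i\}\}.$$

*This function is continuous, nonincreasing, and piecewise linear. Its slope can change only at the break points, which are the finite numbers among $(y_i-\ell_id_i)/a_i$ and $(y_i-u_id_i)/a_i$. It has a root, and $\mathbf x(\lambda^*)$ solves (1) for every root $\lambda^*$.*

For (2), the break points are the $y_i$, and $\lambda^*$ is the unique solution of

$$\sum_{i=1}^n(y_i-\lambda)^+=1.\tag{3}$$

Call $(a_i,d_i,y_i,\ell_i,u_i)$ the $i$-th *record*. A real function $\varphi_i$ of this record is *admissible* if, when the other entries are fixed, it is $C^1$ in $y_i$ on a dense open subset of $\mathbb R$. We display only the argument $y_i$. A *reduction* returns

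$$\sum_{i=1}^n\varphi_i(y_i)\qquad\text{or}\qquad\min_{1\le i\le n}\varphi_i(y_i),$$

where the $\varphi_i$ are admissible. A sum in which every $\varphi_i$ is integer-valued is called a *count*. Maxima are obtained by changing signs. A minimum over a subset of the indices is obtained by applying $\arctan$ to its terms and giving the remaining terms the value 2.

A *reduction method* for a class of problems knows $n$ and $b$ and accesses the records only through reductions. It is deterministic: each reduction is a function of the previous answers, with no restriction on that function. On every instance in the class, it must stop after finitely many reductions and return an exact maximizer of $L$.

Each of the following requires a bounded number of reductions:

- evaluating $L$, $L'$, or a one-sided second derivative;
- finding the nearest break point on either side of $\lambda$;
- computing the variable fixing iterate;
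- computing any moment of the break points in an interval.

Restricting a sum to the unfixed variables is permitted, because the $i$-th record and the earlier iterates determine whether variable $i$ is fixed. Thus the Newton-type methods of Section 1, with their safeguards, use $O(1)$ reductions per iteration.

On the other hand, comparing two different records takes a reduction of its own. A pass of linear time median selection or a Gauss–Seidel sweep is therefore not counted as $O(1)$ reductions, and our bounds are consistent with the $O(n)$ running time in [Brucker 1984].

## 3. WORST CASE PERFORMANCE OF REDUCTION METHODS

Assign *cost* 0 to a count, cost 1 to a minimum, and cost 2 to a sum that is not a count.

THEOREM 3.1. *Let $n\ge2$. For every reduction method for (2), there is a $\mathbf y\in\mathbb R^n$ on which the total cost is at least $n-1$. In particular, the method performs at least $(n-1)/2$ reductions other than counts.*

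We prove the theorem with an adversary that maintains a family of inputs consistent with its answers. The indices $1,\dots,n$ are partitioned into three sets. The entries in the *cluster* $\mathcal C$ can all equal the optimal multiplier. The *tied* entries, in $\mathcal T$, are functions of the others and keep the earlier answers valid. The *buffer* entries, in $\mathcal B$, are used to move the tied entries away from the singularities of the next reduction.

Formally, let $\mathcal F=\mathcal B\cup\mathcal C\cup\{0\}$, where the extra coordinate $0$ represents the multiplier, and define

$$\Delta=\{z\in\mathbb R^{\mathcal F}: z_i=z_0\text{ for all }i\in\mathcal C\}.$$

A *state* consists of the partition together with

- a set $\mathcal R\subseteq\mathcal T\cup\mathcal B$;
- an open set $V\subseteq\mathbb R^{\mathcal F}$ that meets $\Delta$;
- a $C^1$ map $Y:V\to\mathbb R^n$;
- a matrix $W(z)$ with $\rho$ rows and columns $w_i(z_i)$, $i\in\mathcal F$, where $w_i$ is a continuous function of $z_i$ alone and $w_0$ is constant.

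A $C^1$ function $g$ on $V$ is *controlled* if, for every $z\in V$,

$$W(z)v=0\quad\Longrightarrow\quad\nabla g(z)\cdot v=0 .$$

A state must have the following properties for every $z\in V$.

- **(S1)** The input $Y(z)$ produces all the answers given so far.
- **(S2)** $Y_i(z)=z_i$ for $i\in\mathcal B\cup\mathcal C$, and $Y_i$ is controlled for $i\in\mathcal T$.
- **(S3)** The columns $w_i(z_i)$, $i\in\mathcal B$, are linearly independent.
- **(S4)** $Y_i(z)>z_0$ for $i\in\mathcal R$, $Y_i(z)<z_0$ for $i\in(\mathcal T\cup\mathcal B)\setminus\mathcal R$, and $\sum_{i\in\mathcal R}(Y_i(z)-z_0)=1$.

By (3) and (S4), the optimal multiplier of $Y(z)$ is $z_0$ whenever $z\in V\cap\Delta$. By (S3), $|\mathcal B|\le\rho$, so

$$|\mathcal C|\ge n-|\mathcal T|-\rho.\tag{4}$$

The adversary uses three operations, none of which enlarges $Y(V)$. Functions on $V$ are carried along by restriction or substitution.

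**Shrinking.** Replace $V$ by an open subset that meets $\Delta$.

**Detaching.** Move an index $j$ from $\mathcal C$ to $\mathcal B$. To detach it *to the left*, intersect $V$ with $\{z_j<z_0\}$.

To detach it *to the right*, let $K=|\mathcal R|$, which is positive by (S4). Let $P$ be the invertible linear map that changes only coordinate 0, by

$$(Pz)_0=z_0-(z_j-z_0)/K .$$

Replace $Y(z)$ by $Y(Pz)$ and $W(z)$ by $W(Pz)P$, and add $j$ to $\mathcal R$. Column $j$ becomes $w_j(z_j)-w_0/K$, column 0 becomes $(1+1/K)w_0$, and the other columns are unchanged. The equation in (S4) persists because, summing over the old $\mathcal R$,

$$\sum_{i\in\mathcal R}(Y_i(Pz)-z_0)+(z_j-z_0)=1+K\big((Pz)_0-z_0\big)+(z_j-z_0)=1 .$$

The new $V$ is the subset of $P^{-1}V$ on which the inequalities in (S4) hold.

Note that $P$ fixes each point $\bar z$ of the old $V\cap\Delta$. Hence, for small $t>0$, the new $V\cap\Delta$ contains $\bar z+te_j$ after a right detachment. It contains $\bar z-te_j$ after a left detachment. By the chain rule, controlled functions remain controlled, and derivatives in the old buffer directions are unchanged. Only (S3) must be checked when this operation is used.

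**Tying.** Let $k\in\mathcal B$ and $\bar z\in V\cap\Delta$. Let $g$ be a $C^1$ function with $\partial_kg(\bar z)\ne0$ that is either controlled or a function of $z_k$ alone. Near $\bar z$, the level set $g=g(\bar z)$ is the graph $z_k=h(\hat z)$ of a $C^1$ function of the other coordinates. Restrict the state to this graph, move $k$ to $\mathcal T$, and delete column $k$ of $W$. The function $g$ is now constant.

To check (S2), let $\hat v$ be in the kernel of the new matrix, and extend it to $v$ by $v_k=0$. Then $Wv=0$, and $\nabla g\cdot v=0$ under either assumption on $g$. Therefore $\nabla h\cdot\hat v=0$, so $Y_k=h$ is controlled. The tangent to the graph over $\hat v$ is then $v$, so all controlled functions remain controlled. The other properties are inherited.

Call a state *saturated* if, for every $z\in V$, the buffer columns span all the columns of $W(z)$. Shrinking preserves saturation. Four lemmas lead to the proof of Theorem 3.1.

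LEMMA 3.2. *If $|\mathcal T|+\rho\le n$, then the state can be saturated by shrinking and detaching.*

PROOF. Shrink $V$ to an open cube centered at a point of $\Delta$. The coordinates in $\mathcal C\cup\{0\}$ then range over a common interval. Suppose the state is not saturated. Then $|\mathcal B|<\rho$, and hence $\mathcal C\neq\emptyset$.

*Case 1.* For some $z\in V$ and $j\in\mathcal C$, the column $w_j(z_j)$ is outside the span of the buffer columns. Let $\bar z$ have the same buffer coordinates as $z$, with all its other coordinates equal to $z_j$. Then $\bar z\in V\cap\Delta$. Since each column depends on one coordinate, the columns indexed by $\mathcal B\cup\{j\}$ are independent at $\bar z$. Detach $j$ to the left. By continuity, (S3) holds after shrinking around $\bar z-te_j$ for small $t>0$.

*Case 2.* The cluster columns are always in the span of the buffer columns, but $w_0$ is outside it at some $z$. Choose $\bar z\in V\cap\Delta$ with the same buffer coordinates as $z$, and any $j\in\mathcal C$. Then $w_j(\bar z_j)-w_0/K$ is outside the span. Detach $j$ to the right and shrink around $\bar z+te_j$ to obtain (S3).

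In both cases $|\mathcal B|$ increases while $\mathcal T$ and $\rho$ are unchanged. Since $|\mathcal B|\le\rho$, repeating the argument ends in a saturated state. □

LEMMA 3.3. *Let $g$ be controlled in a saturated state. After shrinking, either $g$ is constant on $V$, or $\partial_kg$ vanishes nowhere on $V$ for some $k\in\mathcal B$.*

PROOF. If $\partial_kg(\bar z)\ne0$ for some $k\in\mathcal B$ and $\bar z\in V\cap\Delta$, shrink around $\bar z$. Otherwise all these derivatives vanish on $V\cap\Delta$.

Fix $\bar z\in V\cap\Delta$, and choose $|\mathcal B|$ rows of $W$ whose buffer columns form a nonsingular matrix at $\bar z$. Since $W$ has rank $|\mathcal B|$, these rows have the same kernel as $W$ near $\bar z$. Integrating each column in its own variable gives a $C^1$ map $\Gamma$ whose Jacobian consists of these rows. By the inverse function theorem,

$$z\mapsto\big(\Gamma(z),\,z_{\mathcal F\setminus\mathcal B}\big)$$

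is a diffeomorphism from a neighborhood of $\bar z$ onto a product of two open boxes. Motion in the second box is tangent to $\ker W$, so on this neighborhood $g$ depends only on $\Gamma(z)$.

The slice $z_{\mathcal F\setminus\mathcal B}=\bar z_{\mathcal F\setminus\mathcal B}$ of the neighborhood is connected and lies in $\Delta$. Thus $g$ is constant on it. Since $\Gamma$ maps the slice onto the first box, $g$ is constant on the whole neighborhood. □

LEMMA 3.4. *Let the state be saturated, let $\varphi_1,\dots,\varphi_n$ be admissible, and put $\psi_i=\varphi_i\circ Y_i$. After shrinking, the following hold.*

1. *For $i\in\mathcal B\cup\mathcal C$, $\psi_i$ is a $C^1$ function of $z_i$ that is constant or has a nowhere vanishing derivative.*
2. *For $i\in\mathcal T$, $\psi_i$ is controlled. Either it is constant, or $\partial_k\psi_i$ vanishes nowhere for some $k\in\mathcal B$.*

PROOF. Let $G_i$ be the set of points near which $\varphi_i$ is either constant or $C^1$ with nonzero derivative. This set is open and dense. Treat the indices one at a time.

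If $i\in\mathcal B\cup\mathcal C$, then $z_i$ ranges over a nonempty open set as $z$ ranges over $V\cap\Delta$. Shrink around a point of $V\cap\Delta$ with $z_i\in G_i$.

If $i\in\mathcal T$, apply Lemma 3.3 to $Y_i$. If $Y_i$ is constant, so is $\psi_i$. Otherwise $\partial_kY_i\ne0$ for some $k\in\mathcal B$. Since $e_k\in\Delta$, there is a point of $V\cap\Delta$ at which $Y_i\in G_i$. Shrink around it and apply the chain rule. □

LEMMA 3.5. *If a reduction has cost $c$ and $|\mathcal T|+\rho+c\le n$, then the adversary can reach a state on which the value of the reduction is constant. In doing so it does not enlarge $Y(V)$, and it increases $|\mathcal T|+\rho$ by at most $c$.*

PROOF. Begin by applying Lemmas 3.2 and 3.4. We will use the fact that appending a row to $W$ preserves (S3) and keeps controlled functions controlled.

**Counts.** An integer-valued function cannot have a nonzero derivative, so every $\psi_i$ is constant.

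**Other sums.** Append to $W$ a row with entry $\varphi_i'(z_i)$ in column $i\in\mathcal B\cup\mathcal C$ and entry 0 in column 0. Then $g=\sum_i\psi_i$ is controlled. Saturate again and apply Lemma 3.3. Either $g$ is constant, or tying one buffer index makes it constant. Each of $\rho$ and $|\mathcal T|$ has increased by at most one.

**Minima.** Choose $\bar z\in V\cap\Delta$ at which the set $\mathcal J$ of indices attaining $\min_i\psi_i$ has the fewest elements. Shrink around $\bar z$ so that $\psi_i>\psi_j$ on $V$ for all $i\notin\mathcal J$ and $j\in\mathcal J$. By the choice of $\bar z$, the functions $\psi_j$, $j\in\mathcal J$, agree on $V\cap\Delta$. Their derivatives along $\Delta$ therefore agree there too.

By Lemma 3.4, a nonconstant $\psi_j$ has a nonzero derivative in some direction of $\Delta$. Hence, if one of these functions is constant, all of them are, and we are done. Assume that none is constant.

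*Case 1.* Some $j\in\mathcal J$ lies in $\mathcal C$. The buffer derivatives of $\psi_j$ vanish, so Lemma 3.4 implies $\mathcal J\subseteq\mathcal C$. Detach $j$ to the side on which $\varphi_j$ decreases. At the corresponding point $\bar z\pm te_j$, the term $\varphi_j(z_j)$ is strictly smaller than every other term. Shrink around this point and tie $j$ using $g=\varphi_j(z_j)$. The minimum is now constant. The buffer and its columns are as they were before $j$ was detached, so (S3) holds.

*Case 2.* $\mathcal J\subseteq\mathcal T\cup\mathcal B$. There is a $k\in\mathcal B$ with $\partial_k\psi_j(\bar z)\ne0$ for one, and hence every, $j\in\mathcal J$. In particular, $\mathcal J\cap\mathcal B\subseteq\{k\}$. Shrink so that these derivatives vanish nowhere. Append the row $e_k^{\mathsf T}$ to $W$, which makes every $\psi_j$, $j\in\mathcal J$, controlled. Saturate again. This does not alter the appended row, since its entry in column 0 is zero.

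Apply Lemma 3.3 to each difference $\psi_i-\psi_j$ with $i,j\in\mathcal J$. The difference is either constant or nonzero somewhere on $V\cap\Delta$. After shrinking, it is therefore identically zero or of one strict sign. Consequently a single $\psi_j$ equals the minimum throughout $V$. Tie $k$ using this function. The appended row is now zero, and we delete it.

In both cases $|\mathcal T|$ increases by one and $\rho$ is unchanged at the end. □

**Proof of Theorem 3.1.** Fix $\epsilon>0$ and start from

$$\mathcal T=\mathcal R=\{1\},\quad\mathcal B=\emptyset,\quad\mathcal C=\{2,\dots,n\},\quad V=(-\epsilon,\epsilon)^{\mathcal F},\quad Y_1=1+z_0 .$$

Let $W$ have one row, with $w_0=1$ and all other entries zero. This is a state with $|\mathcal T|+\rho=2$. By Lemma 3.5, the adversary can answer as long as the total cost $c$, including the current reduction, is at most $n-2$. After each answer,

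$$|\mathcal T|+\rho\le2+c.\tag{5}$$

The method cannot stop during this period. The inputs $Y(z)$, $z\in V\cap\Delta$, all produce the same answers, while their multipliers $z_0$ fill an open set.

Nor can the period last forever. Before each answer, let the adversary shrink $V$ to a set whose closure is a compact subset of $V$. The images of these closures under $Y$ are nested nonempty compact sets. If there were infinitely many, the method would fail to stop on a point of their intersection.

The method therefore eventually requests a reduction that raises the cost to at least $n-1$. It does so on every input in the current $Y(V)$. □

We now apply the construction to running times. A *bracket* is an open interval, determined by the answers so far, that contains $\lambda^*$ for every input consistent with those answers.

COROLLARY 3.6. *Suppose that each iteration of a reduction method for (2) has cost at most $p$ and visits every variable whose break point lies in the bracket held at the start of the iteration. Then some input requires at least $(n-2)^2/(2p)$ visits.*

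PROOF. After $t$ iterations with $pt\le n-2$, (4) and (5) give $|\mathcal C|\ge n-2-pt$. The bracket contains $z_0$ for every $z\in V\cap\Delta$. The adversary can thus shrink $V$ so that all cluster entries lie in the bracket, and this remains true of those entries for every input it retains later. The method must perform another iteration. Summing $n-2-pt$ over $0\le t\le(n-2)/p$ gives the bound. □

COROLLARY 3.7. *Suppose that, on every instance of (2), a deterministic starting phase performs finitely many reductions of total cost at most $c\le n-2$ and returns a number $\mu$. Then, for some input, at least $n-2-c$ distinct break points lie strictly between $\mu$ and $\lambda^*$. A subsequent comparison-based search that visits these break points in monotone order needs at least $\log_2((n-2-c)!)$ comparisons in the worst case.*

PROOF. Run the adversary until the starting phase stops. Then $|\mathcal C|\ge n-2-c$. Choose $\bar z\in V\cap\Delta$ with $\bar z_0\ne\mu$. Keep its buffer coordinates and, for small numbers $t_i$, set

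$$z_i=\bar z_0+t_i\quad(i\in\mathcal C),\qquad z_0=\bar z_0-\frac1{|\mathcal R|}\sum_{i\in\mathcal C}t_i^+ .$$

This point lies in $V$, and each entry outside the cluster stays on its side of $\bar z_0$. By (S4),

$$\sum_{i=1}^n(Y_i(z)-\bar z_0)^+=1+|\mathcal R|(z_0-\bar z_0)+\sum_{i\in\mathcal C}t_i^+=1 .$$

Thus $\lambda^*=\bar z_0$. Take the $t_i$ distinct and with the sign of $\mu-\bar z_0$. All $|\mathcal C|!$ orders of these break points are consistent with the same answers, and a monotone search must distinguish them. □

In particular, no deterministic starting phase with $o(n)$ reductions removes the $\Omega(n\log n)$ worst case of the heap search in NAPHEAP.

*Remark 3.8.* All inputs used by the adversary are within $\epsilon$ of $(1,0,\dots,0)$ in each coordinate, so their multipliers are within $\epsilon$ of zero. The bounds therefore hold even when a starting guess of any prescribed positive accuracy is supplied.

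*Remark 3.9.* The restrictions in the model are needed. Without a regularity condition, one sum could interleave the digits of all the $y_i$. If the $y_i$ belong to a known finite set, one count can encode them all. Thus Theorem 3.1, like the example of Davis et al. [2016], concerns exact arithmetic and not a fixed word length. Finally, repeatedly evaluating $L'$ at a random break point in the bracket takes $O(\log n)$ reductions in expectation.

## 4. REDUCTION METHODS WHEN THE DIAGONAL VANISHES

Fix an integer $\nu$ with $1\le\nu\le n$, and consider the following instance of (1) with $\mathbf D=\mathbf 0$:

$$\min\big\{-\mathbf y^{\mathsf T}\mathbf x:\ \ \mathbf 0\le\mathbf x\le\mathbf 1,\ \ \mathbf 1^{\mathsf T}\mathbf x=\nu-\tfrac12\big\}.\tag{6}$$

Away from the $y_i$, the dual function has slope $|\{i:y_i>\lambda\}|-\nu+\frac12$. Its unique maximizer is therefore the $\nu$-th largest entry of $\mathbf y$. For this problem, extracting the extreme values one at a time is optimal.

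THEOREM 4.1. *Among all reduction methods for (6), the smallest worst case number of reductions other than counts is exactly $\min(\nu,n+1-\nu)$.*

PROOF. For the upper bound, visit the distinct values of $\mathbf y$ in order, starting from the end nearer to rank $\nu$. Each value takes one minimum, and its multiplicity takes one count.

For the lower bound, omit the equation in (S4) and retain its inequalities. Define right detachment with $P$ equal to the identity. Start with all indices in $\mathcal C$ and with $\rho=0$. Column 0 is then always zero. Case 2 of Lemma 3.2 never occurs, and in Case 1 the index may be detached to either side. With these changes, Lemmas 3.2–3.5 hold with the same proofs.

Put $M=\min(\nu-1,n-\nu)$. Suppose the method has requested $s$ sums other than counts and $m$ minima, where $s+m\le M$. The cost is $2s+m\le n-1$, so the adversary can answer. The number of detachments is

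$$|\mathcal T|+|\mathcal B|\le|\mathcal T|+\rho\le2s+m .$$

The side of a detachment is forced only in Case 1 of Lemma 3.5. Let $f\le m$ be the number of forced detachments, and let the others alternate between the two sides. Each side then receives at most

$$f+\Big\lceil\frac{2s+m-f}{2}\Big\rceil\le s+m\le M$$

indices. For $z\in V\cap\Delta$, at most $\nu-1$ entries of $Y(z)$ exceed $z_0$ and at most $n-\nu$ are below it. The $\nu$-th largest entry is thus $z_0$, which the answers do not determine. As in the proof of Theorem 3.1, the method can neither stop nor continue with counts forever. It must request at least $M+1$ other reductions. □

## 5. AN ALGORITHM THAT ATTAINS THE BOUND

The adversary gives up two break points for each sum: one to absorb the answer and one to restore saturation. An algorithm can force essentially this loss.

THEOREM 5.1. *There is a reduction method for the feasible problems (1) with $\mathbf d>\mathbf 0$ that uses at most $n/2+O(\sqrt{n\log n})$ reductions, counts included.*

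The method uses exact arithmetic and large integers. Its purpose is to show that the constant in Theorem 3.1 cannot be raised. It keeps a bracket, initially $\mathbb R$, and stops if an evaluation of $L'$ returns zero.

A list of integers from a known finite range, each computed from one record, can be read with one count by making them the digits of a number in a large base. In particular, one count tells which break points lie in the bracket, and we update this information after each of the following two subroutines.

**Exclude($\Theta$).** Given a finite set of known numbers, perform a binary search on it using the sign of $L'$. Afterward no element of $\Theta$ lies in the bracket. This takes $O(\log(|\Theta|+1))$ reductions.

**Narrow($\eta$).** This applies to a specified list of $m\ge1$ break points $p$ in a known bounded interval, with $\eta>0$. Read the integers $\lfloor p/\eta\rfloor$ with one count, and exclude the numbers $\eta\lfloor p/\eta\rfloor$ and $\eta(\lfloor p/\eta\rfloor+1)$. Afterward any two listed break points in the bracket differ by less than $\eta$. This takes $O(\log(m+1))$ reductions.

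The method has three phases. Whenever no break point remains in the bracket, it goes directly to the interpolation in phase 2.

**Phase 0.** Find and exclude the smallest and largest break points, so that the bracket is bounded if it still contains a break point. If some variables have two break points, find the least gap $d_i(u_i-\ell_i)/a_i$ with one minimum. Apply Narrow with this gap to all break points in the bracket.

Each variable now has at most one break point $p_i$ in the bracket. Let $\mathcal N$ be the set of variables that have one. From now on, we maintain the property that every break point in the bracket equals $p_i$ for some $i\in\mathcal N$, and Narrow is applied to this list.

**Phase 1.** While $m=|\mathcal N|$ exceeds a sufficiently large absolute constant, perform the following *stage*. Put

$$r=\big\lceil\sqrt{m/\log_2m}\,\big\rceil,\qquad q=\lfloor m/(8r)\rfloor .$$

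Choose $q$ disjoint blocks of $8r$ indices from $\mathcal N$. In each block, give $5r$ indices the sign $\sigma_i=1$ and $3r$ indices the sign $\sigma_i=-1$. Each block has a working set $\mathcal S$, initially the whole block, and is *live* until it is retired. Perform $r$ rounds of the following steps.

*Step 1.* For each live block, use one sum to compute

$$T=\sum_{i\in\mathcal S}\sigma_ip_i,\qquad\theta=T/\delta,\qquad\text{where }\ \delta=\sum_{i\in\mathcal S}\sigma_i .$$

*Step 2.* Exclude the numbers $\theta$ of all live blocks together. With one minimum, find the least distance $\eta>0$ to an endpoint of the bracket among the $p_i$, $i\in\mathcal N$, that lie inside it. Call Narrow($\eta/(8r)$).

*Step 3.* In each live block, remove from $\mathcal S$ the indices whose break points are outside the bracket. We call these indices *eliminated*. Retire the block if it has accumulated at least $2r$ eliminated indices.

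*Step 4.* If a block is still live, exactly one of its indices was eliminated in this round, and this is not the last round, remove from $\mathcal S$ two more indices of opposite signs. Set them aside as a *pair*.

Suppose $k$ is the single eliminated index, and the pair is $(i,j)$ with $\sigma_i=1$. If $T'$ is the sum for this block in the next round, then

$$p_i-p_j=T-T'-\sigma_kp_k.\tag{7}$$

The difference between two break points has thus become an admissible function of the single record $k$. Different pairs use different records $k$.

After the last round, use (7) to identify all pairs with $p_i=p_j$ by one count, and delete $j$ from $\mathcal N$ for each such pair. If other pairs remain, use (7) to find their least difference $|p_i-p_j|$ by one minimum, and call Narrow with this number. Finally, delete from $\mathcal N$ all indices whose break points are outside the bracket. This ends the stage.

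**Phase 2.** Read the remaining $O(1)$ values $p_i$, $i\in\mathcal N$, and exclude them. Now $L'$ is affine on the bracket, and two evaluations give a root by interpolation.

LEMMA 5.2. *A stage is well defined. If it runs to completion, it deletes at least $q(2r-1)$ indices from $\mathcal N$.*

PROOF. A live block has at most $2r-1$ eliminated indices. Initially $\delta=2r$, and removing a pair does not change $\delta$. Hence $\delta\ge1$ in Step 1. When Step 4 applies, at most $r-2$ pairs have already been removed. At least $3r-(2r-1)-(r-2)>0$ indices of each sign remain, so a new pair exists.

We claim that each live block has an eliminated index in every round. Otherwise all its $p_i$, $i\in\mathcal S$, are in the bracket after Step 2. For any $j\in\mathcal S$, the definition of $\theta$ gives

$$\delta\,(p_j-\theta)=\sum_{i\in\mathcal S}\sigma_i(p_j-p_i).$$

The left side has absolute value at least $\eta$, because $\theta$ was outside the bracket when $\eta$ was computed. The right side has absolute value less than $8r\cdot\eta/(8r)=\eta$. This contradiction proves the claim.

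Every eliminated index is deleted from $\mathcal N$, and so is at least one member of every pair. The pairs are disjoint from each other and from the eliminated indices. A retired block therefore loses at least $2r$ indices. Any other block loses at least two for each of the first $r-1$ rounds and at least one for the last. □

**Proof of Theorem 5.1.** The bracket always contains a root of $L'$. An index is deleted from $\mathcal N$ only if its break point is outside the bracket or equals that of a retained index. Hence phase 2 returns a root.

Phases 0 and 2 take $O(\log n)$ reductions. Consider a stage that reduces $|\mathcal N|$ from $m$ to $m'$, with $m'=0$ if it ends early because no break point remains. By Lemma 5.2, $m-m'\ge q(2r-1)$. The number of reductions in the stage is at most

$$qr+O(r\log m)\ \le\ \frac{m-m'}2+\frac q2+O(r\log m)\ =\ \frac{m-m'}2+O\big(\sqrt{m\log m}\big).$$

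For sufficiently large $m$ we have $q(2r-1)\ge m/5$, so the sizes decrease geometrically. Summing over the stages gives $n/2+O(\sqrt{n\log n})$. □

## 6. CONCLUSIONS

For deterministic methods in exact arithmetic, the optimal worst case number of admissible reductions is $(1/2+o(1))n$. This holds both for simplex projection and for the strictly convex separable quadratic knapsack problem. The quadratic behavior exhibited in [Cominetti et al. 2014; Davis et al. 2016] is therefore shared by every such method that uses a bounded number of reductions per iteration and scans the break points in its bracket. A better guarantee requires something outside this model, such as randomization, direct comparisons between many records, or an assumption on the data. We have not determined the lower order term in Theorem 5.1, or whether randomized methods need $\Omega(\log n)$ reductions.

## REFERENCES

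H. Abelson. 1980. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 384–392.

G. R. Bitran and A. C. Hax. 1981. Disaggregation and resource allocation using convex knapsack problems with bounded variables. *Manag. Sci.* 27, 431–441.

P. Brucker. 1984. An O(n) algorithm for quadratic knapsack problems. *Oper. Res. Lett.* 3, 163–166.

R. Cominetti, W. F. Mascarenhas, and P. J. S. Silva. 2014. A Newton's method for the continuous quadratic knapsack problem. *Math. Prog. Comp.* 6, 151–169.

L. Condat. 2016. Fast projection onto the simplex and the $\ell_1$ ball. *Math. Program.* 158, 575–585.

Y. H. Dai and R. Fletcher. 2006. New algorithms for singly linearly constrained quadratic programs subject to lower and upper bounds. *Math. Program.* 106, 403–421.

T. A. Davis, W. W. Hager, and J. T. Hungerford. 2016. An efficient hybrid algorithm for the separable convex quadratic knapsack problem. *ACM Trans. Math. Softw.* 42, 3.

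J. Duchi, S. Shalev-Shwartz, Y. Singer, and T. Chandra. 2008. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *Proc. ICML*, 272–279.

R. Helgason, J. Kennington, and H. Lall. 1980. A polynomially bounded algorithm for a singly constrained quadratic program. *Math. Program.* 18, 338–343.

K. C. Kiwiel. 2008. Variable fixing algorithms for the continuous quadratic knapsack problem. *J. Optim. Theory Appl.* 136, 445–458.

D. Krieg, E. Novak, and M. Ullrich. 2024. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.

F. Kuhn, T. Locher, and R. Wattenhofer. 2008. Distributed selection: A missing piece of data aggregation. *Commun. ACM* 51, 9.

Y.-J. Liu, P. Xie, and C. Yang. 2026. Dynamic-threshold algorithms for the continuous quadratic knapsack problem: Reset mechanisms and complexity. arXiv:2608.00740.

Z.-Q. Luo and J. N. Tsitsiklis. 1994. Data fusion with minimal communication. *IEEE Trans. Inform. Theory* 40, 1551–1563.

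C. Michelot. 1986. A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$. *J. Optim. Theory Appl.* 50, 195–200.

A. S. Nemirovsky and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

P. M. Pardalos and N. Kovoor. 1990. An algorithm for a singly constrained class of quadratic programs subject to upper and lower bounds. *Math. Program.* 46, 321–328.

E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner, and M. Osborne. 2019. On the limitations of representing functions on sets. arXiv:1901.09006.
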